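# STABLY SOLVABLE COMPLEMENTARITY PROBLEMS OF INDEX ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial complementarity problem is known to be solvable when its leading term is an $\mathrm R_0$-function of nonzero topological index. We prove that the index condition is not necessary in any degree. For every $k\ge1$, and all $n$ large enough in terms of $k$, we construct a homogeneous polynomial $\mathrm R_0$-function on $\mathbb R^n$ of degree $k$ and index zero. Its problem remains solvable after adding any polynomial of lower degree and any continuous function of small relative size. Its solution survives all $C^k$-small perturbations, but not all $C^{k-1}$-small ones. For homogeneous functions with finite solution sets, we characterize when the $\mathrm Q_b$ property is stable. Finally, we give a quadratic map of $\mathbb R^4$ with an isolated zero of index zero that no $C^2$-small perturbation removes.

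## Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks to
$$\text{find } x\ge0 \text{ with } F(x)\ge0 \text{ and } \langle F(x),x\rangle=0. \tag{NCP}$$
Its solution set SOL($F$) is the zero set of the natural map
$$\Phi_F(x)=\min\{x,F(x^+)\},\qquad x\in\mathbb R^n.$$
The *index* of an isolated solution is the local Brouwer degree of $\Phi_F$ there. A positively homogeneous $F$ is an $\mathrm R_0$-*function* if $\mathrm{SOL}(F)=\{0\}$, and then $\operatorname{ind}F$ denotes the index of the origin. A function is $\mathrm Q_b$ if $\mathrm{SOL}(F+q)$ is nonempty and compact for every $q\in\mathbb R^n$. By a *form of degree* $k$ we mean a function whose components are homogeneous polynomials of degree $k$, that is, one given by a tensor of order $k+1$.

A nonzero index is the standard hypothesis in existence and stability results for (NCP) (see [2,3,5,7]). López [11] showed that, among functions of homogeneous type, the regular ones form an open set of $\mathrm Q_b$-functions, and that $\mathrm Q_b$ is open within the copositive class. Regular homogeneous functions, including the copositive $\mathrm Q_b$ ones, have index one. Gowda [4] proved that an $\mathrm R_0$-form $F$ with $\operatorname{ind}F\ne0$ has the *strong* Q-*property*: $\mathrm{SOL}(F+P)$ is nonempty and compact for every polynomial function $P$ of lower degree.

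Is a nonzero index also necessary? It is if all continuous perturbations of lower order are allowed, by the classical argument of Hopf (see [8,12]). For constant perturbations of a matrix it is not. Kelly and Watson [9] found a nondegenerate Q-matrix on the boundary of the class of Q-matrices, and such a matrix has index zero. Its solvability, however, is unstable. For equations, Coffman and Lebl [1] asked whether an isolated zero of a smooth map that can be removed continuously can also be removed by a smooth homotopy. Gusein-Zade [6] obtained a positive result of this kind for gradients of analytic functions of two variables.

We answer both questions in the negative.

- For every $k\ge1$ and all sufficiently large $n$, there is a nonempty open set of $\mathrm R_0$-forms of degree $k$ and index zero with the strong Q-property. Solvability also survives relatively small continuous perturbations (Th. 3.3 and Cor. 3.4). Consequently, when all dimensions are allowed, stability of a solution under $C^k$-small perturbations is a different notion for each $k$ (Th. 4.1).
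- The phenomenon does not need the boundary of the orthant. In every dimension $n\ge4$, some polynomial map has an isolated zero of index zero that survives all $C^2$-small perturbations (Th. 5.1 and Cor. 5.2).

Asymptotic analysis is normally used, as in [11], to exclude solutions that escape to infinity. We use it to produce them. We take a form close to one with many rays of solutions. Near each ray, the sign of one linear functional of the leading term of $P$ guarantees a large solution. The rays are arranged so that some sign is always favorable, and the index is adjusted separately.

Section 1 collects facts on the index. Section 2 studies the large solutions, and Section 3 contains the main construction. Section 4 gives stability results, including necessary and sufficient conditions under finiteness assumptions. Section 5 deals with interior solutions.

We write $I=\{1,\dots,n\}$, $\mathbf 1=(1,\dots,1)$ and $x^S=\prod_{j\in S}x_j$. The norm is Euclidean and $\mathbb B$ is the closed unit ball. A $k$-set is a subset of $I$ with $k$ elements. For $J\subseteq I$, we identify $\mathbb R^J$ with the vectors supported in $J$. The *principal subfunction* $F_J$ is the restriction of $(F_i)_{i\in J}$ to $\mathbb R^J_+$.

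## 1. Preliminary facts

The index is defined for every compact, relatively open subset $Z$ of SOL($G$). We use the following standard consequences of degree theory (see [2,10]):

- the index is additive and homotopy invariant, and it is multiplicative under direct sums;
- if $Z$ has nonzero index, then every function uniformly close enough to $G$ on a given neighborhood of $Z$ has a solution in that neighborhood;
- if $G_i>0$ on $Z$ for all $i\notin J$, then $Z$ has the same index for $G$ and for $G_J$; if $G(0)>0$, the origin has index one;
- if $F$ is an $\mathrm R_0$-function, then $\mathrm{SOL}(F+q)$ is compact and has index $\operatorname{ind}F$ for every $q$.

Fix $k\ge1$, and let $\mathcal P$ be the space of polynomial functions $\mathbb R^n\to\mathbb R^n$ of degree less than $k$. If $P\in\mathcal P$ has homogeneous parts $P^{[s]}$, we set
$$|P|=\max_{0\le s<k}\ \max_{\|x\|=1}\|P^{[s]}(x)\|^{1/(k-s)}.$$
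We consider continuous perturbations $E$ such that
$$\|E(x)\|\le\eta\,(\|x\|+|P|)^k\qquad\forall x\ge0. \tag{1.1}$$
The rescaling $G\mapsto\lambda^{-k}G(\lambda\,\cdot)$ fixes forms of degree $k$, divides $|P|$ and all solutions by $\lambda$, and preserves (1.1). Hence we may assume that $|P|=1$ whenever $P\ne0$.

**Definition 1.1.** An $\mathrm R_0$-form $F$ of degree $k$ is *stably solvable* if there is $\eta>0$ such that $\mathrm{SOL}(F+P+E)\neq\emptyset$ for all $P\in\mathcal P$ and all continuous $E$ satisfying (1.1).

**Proposition 1.2.** *If $F$ is an $\mathrm R_0$-form of degree $k$, there are $\eta,C>0$ such that (1.1) implies $\mathrm{SOL}(F+P+E)\subseteq C|P|\,\mathbb B$.*

*Proof.* Otherwise there are nonzero solutions $x^\nu$ for data with $\eta_\nu\to0$ and $|P^\nu|/\|x^\nu\|\to0$. Any accumulation point of $x^\nu/\|x^\nu\|$ is a nonzero element of SOL($F$), a contradiction. □

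The next lemma adapts Hopf's argument to (NCP).

**Lemma 1.3.** *Let $G$ be continuous and let $\bar x$ be an isolated solution of* NCP($G$) *of index zero. There are continuous functions $E$, with arbitrarily small supremum norm and support arbitrarily close to $\bar x$, such that $\mathrm{SOL}(G+E)=\mathrm{SOL}(G)\setminus\{\bar x\}$.*

*Proof.* The set $J=\{i:G_i(\bar x)=0\}$ is nonempty, since the index is not one. The other components are positive near $\bar x$, so it suffices to correct $G_J$ and extend the correction with a cutoff. Thus we may assume that $G(\bar x)=0$.

Choose $r>0$ so that $\bar x$ is the only solution in $\bar x+2r\mathbb B$. The functions $G^\tau=(1-\tau)G+\tau\Phi_G$, $\tau\in[0,1]$, satisfy $\min\{x,G^\tau(x)\}=\Phi_G(x)$ for $x\ge0$, so they all have the same solutions. On the convex body $X=\mathbb R^n_+\cap(\bar x+r\mathbb B)$ put
$$\Psi_0(x)=\Phi_G(x)-(r-\|x-\bar x\|)\mathbf 1 .$$
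By homotopy, the solutions of NCP($\Psi_0$) in $X$ have total index zero. None lies on $\partial X$, because $\Psi_{0,i}(x)<0$ when $x_i=0$ and $\|x-\bar x\|<r$. They are therefore the zeros of $\Psi_0$, and near them $\Psi_0$ equals its natural map. Hence $\deg(\Psi_0,\operatorname{int}X,0)=0$.

By Hopf's extension theorem (see Chap. 5 of [8]; the one-dimensional case is trivial), there is a nowhere vanishing continuous $\Psi$ on $X$ that equals $\Psi_0$ on $\partial X$. After truncating its norm, $\|\Psi\|\le\max_{\partial X}\|\Psi_0\|$. Replace $G$ by $\Psi$ on $X$, and by $G^\tau$ with $\tau=2-\|x-\bar x\|/r$ where $r\le\|x-\bar x\|\le2r$. The new function has no solution in $\bar x+2r\mathbb B$, and the correction tends to zero with $r$. □

## 2. Asymptotic analysis

Let $J$ be a $(k+1)$-set, let $u\ge0$ have support $J$, and let $\theta>0$. The *block* $B^{u,\theta}$ is the form on $\mathbb R^J$ given by
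$$B^{u,\theta}_i(x)=x_i^k-\theta\,u_i^k\prod_{j\in J\setminus\{i\}}\frac{x_j}{u_j},\qquad i\in J .$$

**Proposition 2.1.** *For $\theta\ne1$ the block $B^{u,\theta}$ is an $\mathrm R_0$-form. Its index is $1$ if $\theta<1$, and $0$ if $\theta>1$.*

*Proof.* By positive scalings of the variables and components we may take $u=\mathbf 1$. Let $x\ne0$ solve $\mathrm{NCP}(B^{u,\theta}+\tau\mathbf 1)$, where $\tau\in\{0,1\}$. If some coordinate of $x$ vanished, the components in its support would equal $x_i^k+\tau>0$. So $x>0$ and $x_i^{k+1}+\tau x_i=\theta x^J$ for all $i$. It follows that $x=t\mathbf 1$ with $(\theta-1)t^k=\tau$.

Such a solution exists only for $\tau=1$ and $\theta>1$. Its Jacobian has the eigenvalue $(k+\theta)t^{k-1}$ with multiplicity $k$, and the eigenvalue $k(1-\theta)t^{k-1}<0$. So its index is $-1$, while for $\tau=1$ the origin has index $1$. □

For $P\in\mathcal P$ and $u\ge0$ we define
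$$\varphi(P,u)=\sum_{i\in\operatorname{supp}u}\frac{P_i(u)}{u_i^k}.$$

**Definition 2.2.** Let $\mathcal A$ be a family of $(k+1)$-sets, each equipped with a vector $u^J\ge0$ of support $J$ and a sign $\sigma_J=\pm1$. We call $\mathcal A$ *detecting* if for every nonzero homogeneous $P\in\mathcal P$ there is $J\in\mathcal A$ with $\sigma_J\varphi(P,u^J)>0$.

**Lemma 2.3** (Basic Lemma). *Let $\mathcal A$ be detecting, and let $H$ be a form of degree $k$ with $H_i(u^J)>0$ for all $J\in\mathcal A$ and $i\notin J$. The following holds for all sufficiently small $\varepsilon>0$. Let $F$ be a form of degree $k$ such that*
$$F\ge H\ \text{ on }\mathbb R^n_+,\qquad F_J=B^{u^J,\exp(\sigma_J\varepsilon)}\quad\forall J\in\mathcal A.$$
*If $0\ne P\in\mathcal P$ and $E$ is continuous and satisfies (1.1) with $\eta=\varepsilon^2$, then* NCP($F+P+E$) *has a solution whose support belongs to $\mathcal A$.*

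*Proof.* Suppose that the conclusion fails for $\varepsilon_\nu\to0$ and data $F^\nu,P^\nu,E^\nu$. We may assume that $|P^\nu|=1$ and $P^\nu\to P\ne0$. Then $R^\nu=P^\nu+E^\nu$ converges to $P$ locally uniformly. Let $P^{[s]}$ be the nonzero homogeneous part of $P$ of highest degree. Choose $J\in\mathcal A$ with $\sigma\varphi(P^{[s]},u)>0$, where $u=u^J$ and $\sigma=\sigma_J$.

Define
$$\Omega=\Big\{w\in\mathbb R^J:\sum_{i\in J} w_i=0,\ \max_{i\in J}|w_i|\le b\Big\},\qquad x(t,w)=(tu_ie^{w_i})_{i\in J}.$$
Fix $b>0$ so small that, for all $w\in\Omega$, we have $\sigma\varphi(P^{[s]},x(1,w))>0$ and $H_i(x(1,w))>0$ for $i\notin J$.

For $t\ge1$ and $x=x(t,w)$ we have $\|R^\nu(x)\|\le C_1(t^{-1}+\varepsilon_\nu^2)t^k$, with $C_1$ independent of $t,w,\nu$. Hence there are $T_0$ and $C_2$ such that, for all large $\nu$, all $t\ge T_0$ and all $w\in\Omega$,
$$F_i^\nu(x)+R_i^\nu(x)>0\qquad(i\notin J), \tag{2.1}$$
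and the numbers $\rho_i(t,w)=\log\big(1+R^\nu_i(x)/x_i^k\big)$ are defined and satisfy
$$|\rho_i(t,w)|\le C_2(t^{-1}+\varepsilon_\nu^2)\le b\qquad(i\in J). \tag{2.2}$$
Let $\bar\rho$ be their mean.

Since $s<k$, as $t\to+\infty$ we have, uniformly on $\Omega$,
$$\sum_{i\in J}\log\big(1+P_i(x)/x_i^k\big)=t^{s-k}\big[\varphi(P^{[s]},x(1,w))+o(1)\big].$$
Fix $T\ge T_0$ at which this sum has sign $\sigma$ throughout $\Omega$. Since $R^\nu\to P$, we can fix a large $\nu$ such that $\sigma\bar\rho(T,\cdot)>\varepsilon_\nu$ on $\Omega$ and $C_2\varepsilon_\nu<1$. By (2.2) there is $T'>T$ with $\sigma\bar\rho(T',\cdot)<\varepsilon_\nu$ on $\Omega$.

Let $\Pi$ be the projection onto $[T,T']$. By (2.2), the continuous map
$$(t,w)\mapsto\Big(\Pi(t+\sigma\bar\rho-\varepsilon_\nu),\ \Big(\frac{\bar\rho-\rho_i}{k+1}\Big)_{i\in J}\Big)$$
sends $[T,T']\times\Omega$ into itself, so it has a fixed point by Brouwer's theorem. The two strict inequalities exclude $t=T$ and $t=T'$. Therefore $\bar\rho=\sigma\varepsilon_\nu$ and $\rho_i=\sigma\varepsilon_\nu-(k+1)w_i$. Taking exponentials,
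$$x_i^k+R_i^\nu(x)=e^{\sigma\varepsilon_\nu}t^ku_i^ke^{-w_i}=e^{\sigma\varepsilon_\nu}u_i^k\prod_{j\in J\setminus\{i\}}\frac{x_j}{u_j}\qquad(i\in J).$$
This says that $F^\nu_i(x)+R_i^\nu(x)=0$ for $i\in J$. By (2.1), $x$ is a solution with support $J$, a contradiction. □

Let $\mathcal M$ be the set of pairs $(i,\alpha)$, where $i\in I$ and $\alpha$ is a multi-index of order $k-1$. It has at most $n^k$ elements.

**Lemma 2.4.** *Let $J(i,\alpha,l)$, for $(i,\alpha)\in\mathcal M$ and $l=1,2$, be pairwise distinct $(k+1)$-sets with $\{i\}\cup\operatorname{supp}\alpha\subseteq J(i,\alpha,l)$. They can be equipped with vectors and signs that make them a detecting family.*

*Proof.* Let $V$ be the space of forms of degree $k-1$, and let $p_{i,\alpha}\in V^*$ be the coefficient of $x^\alpha$ in the $i$th component. If $u$ has support $J$, then
$$\varphi(\cdot,u)=\sum_{\{i\}\cup\operatorname{supp}\alpha\subseteq J}u^{\alpha-ke^i}\,p_{i,\alpha},$$
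where $e^i$ is the $i$th unit vector. The only negative entry of $\alpha-ke^i$ is the $i$th one. These Laurent monomials are therefore distinct, and hence linearly independent. So the span of the functionals $\varphi(\cdot,u)$ with $\operatorname{supp}u=J(i,\alpha,l)$ contains $p_{i,\alpha}$.

The $p_{i,\alpha}$ form a basis of $V^*$. By multilinearity of the determinant, we can choose the $u^J$ so that, for each $l$, the functionals $\varphi(\cdot,u^{J(i,\alpha,l)})$ form a basis too. Take an element of $V^*$ all of whose coordinates in both bases are nonzero. Subtracting its two expansions gives a relation
$$\sum_J\lambda_J\varphi(\cdot,u^J)=0\quad\text{on }V,\qquad\lambda_J\neq0\ \text{ for all }J.$$
Put $\sigma_J=\operatorname{sign}\lambda_J$. For $0\ne P\in V$ the terms of the relation are not all zero, so one is positive. If $P\neq0$ is homogeneous of degree $s<k-1$, apply this to $\langle\mathbf 1,x\rangle^{k-1-s}P(x)$. The extra factor multiplies each $\varphi(P,u^J)$ by a positive number. □

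## 3. Main existence results

We now assemble many blocks into one form. Let $\mathcal T(J)$ be the class of forms on $\mathbb R^J$ of the type
$$G_i(x)=x_i^k+\sum_{S\subseteq J\setminus\{i\},\ |S|=k}c_{i,S}\,x^S .$$
Blocks are of this type, and the type is preserved by direct sums.

Let $\mathcal J$ be a family of subsets of $I$, each with at least $k+1$ elements. A $(k+1)$-set is *covered* if it lies in a member of $\mathcal J$. We call $\mathcal J$ *admissible* if:

- no $(k+1)$-set lies in two members;
- every set with at least $k+1$ elements that lies in no member contains an uncovered $(k+1)$-set.

Given $G^J\in\mathcal T(J)$ for $J\in\mathcal J$, and $\Lambda\ge0$, we define $F^\Lambda\in\mathcal T(I)$ by
$$F_i^\Lambda(x)=x_i^k+\sum_{J\in\mathcal J,\ J\ni i}\big(G^J_i(x_J)-x_i^k\big)+\Lambda W_i(x). \tag{3.1}$$
Here $W_i(x)$ is the sum of $x^S$ over the $k$-sets $S\not\ni i$ for which $S\cup\{i\}$ is uncovered.

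**Lemma 3.1.** *Let $\mathcal J$ be admissible.*

(a) *$F_J^\Lambda=G^J$ for all $J\in\mathcal J$.*

(b) *If $x\ge0$, $\operatorname{supp}x\subseteq J\in\mathcal J$ and $|\operatorname{supp}x|\ge k+1$, then $W_i(x)>0$ for all $i\notin J$.*

(c) *If each $G^J$ is $\mathrm R_0$, then for all large $\Lambda$ the form $F^\Lambda$ is $\mathrm R_0$ and*
$$\operatorname{ind}F^\Lambda=1+\sum_{J\in\mathcal J}(\operatorname{ind}G^J-1).$$

*Proof.* (a): A $(k+1)$-subset of $J$ is covered and lies in no other member.

(b): The set $\operatorname{supp}x\cup\{i\}$ lies in no member, so it contains an uncovered $(k+1)$-set. That set must contain $i$.

(c): The nonzero solutions of $\mathrm{NCP}(G^J+\mathbf 1)$ form a compact set $Z_J$ of index $\operatorname{ind}G^J-1$. Their supports have at least $k+1$ elements, so the sets $Z_J$ are pairwise disjoint. By (b), for large $\Lambda$ we have $F^\Lambda_i>0$ on $Z_J$ for all $i\notin J$. Thus $Z_J\subseteq\mathrm{SOL}(F^\Lambda+\mathbf 1)$.

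We claim that, for large $\Lambda$ and $\tau\in\{0,1\}$, every nonzero solution of $\mathrm{NCP}(F^\Lambda+\tau\mathbf 1)$ is supported in a member of $\mathcal J$. Otherwise, take counterexamples $x^\nu$ with $\Lambda_\nu\to+\infty$ and $v^\nu=x^\nu/\|x^\nu\|\to v$. We have $F_i^{\Lambda_\nu}(v^\nu)\le0$ whenever $v_i^\nu>0$. Since $W\ge0$, this gives
$$F_i^0(v)\le0\quad\text{and}\quad W_i(v)=0\qquad\forall i\in\operatorname{supp}v .$$
The first condition forces $|\operatorname{supp}v|\ge k+1$, as otherwise $F^0_i(v)=v_i^k$. The second then forces $\operatorname{supp}v\subseteq J$ for some $J\in\mathcal J$. By (b), $F_i^{\Lambda_\nu}(v^\nu)>0$ for $i\notin J$ and large $\nu$. So $x^\nu$ is supported in $J$, a contradiction.

By the claim and (a), $F^\Lambda$ is $\mathrm R_0$ and $\mathrm{SOL}(F^\Lambda+\mathbf 1)=\{0\}\cup\bigcup_JZ_J$. Adding the indices gives the formula. □

**Lemma 3.2.** *Fix $k,L\ge1$, and let $\kappa=\kappa(n)\ge k+1$ be integers with $\kappa=O(\log n)$. For all large $n$ there are a $\kappa$-set $K$ and a family $\mathcal J_1$ of $(k+1)$-sets, none contained in $K$, such that:*

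(a) *$\mathcal J_1\cup\{K\}$ is admissible;*

(b) *every $k$-set lies in at least $L$ members of $\mathcal J_1$;*

(c) *$|\mathcal J_1|\ge c\,n^{k+1}$, where $c>0$ depends only on $k$.*

*Proof.* All congruences are modulo $k+1$. Let $K$ consist of $\kappa$ multiples of $k+1$. It has $O((\log n)^k)$ subsets of size $k$. So we can assign one of them, $S_v$, to each $v\in I$ with $v\equiv1$, using each subset at least $L$ times. Start with all $(k+1)$-sets whose elements have sum $\equiv1$. Delete those of the form $S\cup\{v\}$ with $S\subseteq K$, $v\equiv 1$ and $S\ne S_v$. Let $\mathcal J_1$ be the remaining family. None of its members lies in $K$.

(b)–(c): A $k$-subset of $K$ lies in at least $L$ members by construction. Any other $k$-set lies in at least $\lfloor n/(k+1)\rfloor-k-\kappa$ members. Both assertions follow.

(a): The first condition is clear. For the second, it suffices to show that a $(k+2)$-set $Y$ containing some $v\notin K$ has an uncovered $(k+1)$-subset. Suppose it has none. Then $Y\setminus\{j\}\in\mathcal J_1$ for all $j\in Y\setminus\{v\}$, so these $k+1$ numbers $j$ are congruent to each other. Their sum is $\equiv0$, so $Y\setminus\{v\}$ can only be covered by $K$. Thus $\mathcal J_1$ contains $k+1\ge2$ sets $S\cup\{v\}$ with $S\subseteq K$, contrary to its construction. □

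**Theorem 3.3.** *Let $k,N\ge1$ and $m$ be integers; in particular, $m=0$ is allowed. For all sufficiently large $n$ there is a stably solvable $\mathrm R_0$-form $F$ of degree $k$ on $\mathbb R^n$ with $\operatorname{ind}F=m$. More precisely, there are $\eta,C>0$ such that, for all $P\in\mathcal P$ and all continuous $E$ satisfying (1.1):*

(a) *$\mathrm{SOL}(F+P+E)$ is a nonempty compact subset of $C|P|\,\mathbb B$;*

(b) *if $P\ne0$, this set has at least $N$ points.*

*Proof.* Three disjoint $(k+1)$-sets form an admissible family on their union. Placing on each a block with $\theta>1$, Lemma 3.1 gives an $\mathrm R_0$-form of type $\mathcal T$ and index $-2$. Let $r$ be the least integer with $4^r\ge2Nn^k+|m|$. The direct sum of $2r$ copies of that form has index $4^r=O(n^k)$ and $\kappa=6r(k+1)=O(\log n)$ variables. Apply Lemma 3.2 with $L=2N(k+1)k^k$, and let $G^K$ be this direct sum.

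For each $(i,\alpha)\in\mathcal M$ choose a $k$-set $S(i,\alpha)\supseteq\{i\}\cup\operatorname{supp}\alpha$. Any given $k$-set is chosen at most $k^k$ times. Join each triple $(i,\alpha,l)$, $1\le l\le2N$, to the members of $\mathcal J_1$ containing $S(i,\alpha)$. Each triple has at least $L$ neighbors, and each member has at most $L$. By Hall's marriage theorem, the triples can be matched to distinct members. Lemma 2.4 then gives $N$ disjoint detecting families $\mathcal A_1,\dots,\mathcal A_N\subseteq\mathcal J_1$.

These families use at most $2Nn^k\le4^r-m$ members. On the other members of $\mathcal J_1$, let $u^J$ be the indicator vector of $J$. By Lemma 3.2(c), for large $n$ we can choose their signs so that exactly $4^r-m$ members of $\mathcal J_1$ have $\sigma_J=+1$.

For $\varepsilon\in(0,1]$, let $F^{\varepsilon,\Lambda}$ be the form (3.1) built from $G^K$ and the blocks $G^J=B^{u^J,\exp(\sigma_J\varepsilon)}$, $J\in\mathcal J_1$. Let $H$ be built in the same way, with $\theta=e$ in each of these blocks and with $\Lambda=\Lambda_0$. By Lemma 3.1(b), we can fix $\Lambda_0$ so that $H_i(u^J)>0$ for $J\in\mathcal J_1$ and $i\notin J$. Clearly $F^{\varepsilon,\Lambda}\ge H$ on $\mathbb R^n_+$ for all $\Lambda\ge\Lambda_0$.

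Now fix $\varepsilon$ so small that the Basic Lemma applies to $H$ and each of $\mathcal A_1,\dots,\mathcal A_N$. Then fix $\Lambda\ge\Lambda_0$ so large that Lemma 3.1(c) applies, and put $F=F^{\varepsilon,\Lambda}$. This form is $\mathrm R_0$, and by Proposition 2.1,
$$\operatorname{ind}F=1+(4^r-1)-(4^r-m)=m .$$

Take $\eta\le\varepsilon^2$ and $C$ as in Proposition 1.2. If $P=0$, then $E(0)=0$ and the origin is a solution. If $P\ne0$, Lemma 3.1(a) and the Basic Lemma give $N$ solutions with distinct supports. The bound comes from Proposition 1.2. □

For $\gamma>0$, let $\mathcal H_\gamma$ be the space of continuous functions on $\mathbb R^n_+$ that are positively homogeneous of degree $\gamma$, with uniform convergence on the unit simplex. Up to constant terms, this is the metric space of [11] for $c(t)=t^\gamma$. The $\mathrm R_0$-functions form an open subset of it.

**Corollary 3.4.** *Let $F$ be as in Theorem 3.3 with $m=0$. Every $G\in\mathcal H_k$ close enough to $F$ is an $\mathrm R_0$-function of index zero, and $\mathrm{SOL}(G+P)$ is nonempty and compact for all $P\in\mathcal P$. In particular, $F$ is an interior point of $\mathrm Q_b$, and all nearby forms of degree $k$ have the strong* Q-*property.*

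*Proof.* Apply the theorem with $E=\tau(G-F)$, $\tau\in[0,1]$. Taking $P=0$ shows that this homotopy stays in $\mathrm R_0$, so it preserves the index. □

## 4. Sensitivity and stability results

The first result determines the order of smoothness at which the solution constructed above becomes stable.

**Theorem 4.1.** *Let $F$ be as in Theorem 3.3 with $m=0$.*

(a) *If $G$ is close enough to $F$ in $C^k(\mathbb B)$, then* NCP($G$) *has a solution with $\|x\|\le C|P|<1$, where $P$ is the Taylor polynomial of $G$ at $0$ of order $k-1$.*

(b) *There are smooth compactly supported functions $E_\lambda$, tending to $0$ in $C^{k-1}(\mathbb R^n)$ as $\lambda\downarrow0$, such that $\mathrm{SOL}(F+E_\lambda)=\emptyset$.*

*Proof.* (a): By Taylor's formula, $E=G-F-P$ satisfies $\|E(x)\|\le\eta\|x\|^k$ on $\mathbb B$, and $C|P|<1$. Extend $E$ by $E(x/\|x\|)$ outside $\mathbb B$ and apply Theorem 3.3.

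(b): Lemma 1.3 gives a continuous compactly supported $E$ with $\mathrm{SOL}(F+E)=\emptyset$. Since $\|\Phi_{F+E}\|$ is bounded away from zero on compact sets, we may replace $E$ by a smooth compactly supported approximation. Put $E_\lambda(x)=\lambda^kE(x/\lambda)$. □

We next give the condition that replaces $\operatorname{ind}F\ne0$: the indices of the perturbed solutions may add up to zero, but they must not all vanish. The hypothesis below holds for generic forms, since it says that finitely many resultants are nonzero.

**Theorem 4.2.** *Let $F$ be a form of degree $k$ such that no $F_J$ vanishes at a point of $\mathbb C^J\setminus\{0\}$. Then $F$ is stably solvable if and only if, for every $0\neq P\in\mathcal P$, some solution of* NCP($F+P$) *has nonzero index.*

*Proof.* By hypothesis, $F$ is $\mathrm R_0$ and each $F_J+P_J$ is a proper polynomial map of $\mathbb C^J$. Such a map has finite fibers, so $\mathrm{SOL}(F+P)$ is finite.

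"If part": Otherwise there are unsolvable problems with $\eta_\nu\to0$, $|P^\nu|=1$ and $P^\nu\to P\neq0$. Their functions converge locally uniformly to $F+P$, which has a solution of nonzero index, a contradiction.

"Only if part": Suppose that all solutions for some $P\neq0$ have index zero. Lemma 1.3 removes them with $\sup\|E\|\le\eta|P|^k$, for any given $\eta>0$. □

For functions with finite solution sets, we can now decide the openness question of [11] without copositivity or regularity. The criterion is recursive in the dimension.

**Theorem 4.3.** *Let $F\in\mathcal H_\gamma$ be such that $\mathrm{SOL}(F+q)$ is finite for every $q$. Then $F\in\operatorname{int}\mathrm Q_b$ if and only if every nonzero $q\notin\operatorname{int}\mathbb R^n_+$ satisfies one of the following:*

(i) *some nonzero solution of* NCP($F+q$) *has nonzero index;*

(ii) *$q\ge0$ and $F_J\in\operatorname{int}\mathrm Q_b$, where $J=\{i:q_i=0\}$.*

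*Proof.* Every principal subfunction $F_S$ is $\mathrm R_0$. Indeed, all small multiples of a nonzero element of $\mathrm{SOL}(F_S)$ would solve NCP($F+q$), with $q$ the indicator vector of $I\setminus S$.

"If part": Otherwise there are $G^\nu\to F$ and unit vectors $q^\nu\to q$ with $\mathrm{SOL}(G^\nu+q^\nu)=\emptyset$. Then $q\notin\operatorname{int}\mathbb R^n_+$ and (i) fails, so (ii) holds. The problems $\mathrm{NCP}(G_J^\nu+q^\nu_J)$ have solutions for large $\nu$, and these tend to $0$ because $F_J$ is $\mathrm R_0$. Since $q_i>0$ for $i\notin J$, they solve the full problems, a contradiction.

"Only if part": Suppose that (i) and (ii) fail for some $q$. We first remove each nonzero solution $\bar x$ by a homogeneous perturbation. As $F_{\operatorname{supp}\bar x}$ is $\mathrm R_0$, there is $j$ with $\bar x_j>0$ and $q_j\ne0$. Write points with $x_j>0$ as $x=tu$ with $u_j=\bar x_j$, and let a prime denote deletion of the $j$th coordinate. Such a point is a solution exactly when
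$$t^\gamma F_j(u)+q_j=0\quad\text{and}\quad u'\in\mathrm{SOL}(G),\qquad\text{where } G(u')=F'(u)-\frac{F_j(u)}{q_j}\,q' .$$
Hence $\bar x$ is the only solution on its ray, and $\bar x'$ is isolated in SOL($G$).

Near $\bar x$, wherever the $j$th component of $\Phi_{F+q}$ vanishes, its other components have the signs of $\Phi_G(u')$. Two linear homotopies therefore deform $\Phi_{F+q}$, without new zeros, into the product map $\big(t^\gamma F_j(\bar x)+q_j,\ \Phi_G(u')\big)$. The first factor has index $\pm1$. Since $\bar x$ has index zero, $n\ge2$ and $\bar x'$ has index zero.

Apply Lemma 1.3 to $G$, extend the correction homogeneously, and add it to $F'$. Doing so for each $\bar x$, we obtain $\mathrm R_0$-functions $\tilde F$ arbitrarily close to $F$ with $\mathrm{SOL}(\tilde F+q)\subseteq\{0\}$. If $q\not\ge0$, then $\tilde F\notin\mathrm Q_b$ and we are done.

If $q\ge0$, then $\tilde F_J=F_J$, because each $j$ used above lies outside $J$. Since (ii) fails, there are $G^\nu\to\tilde F$ and $p^\nu\in\mathbb R^J$ with $\mathrm{SOL}(G_J^\nu+p^\nu)=\emptyset$. By homogeneity we may take $p^\nu\to0$. Any solutions of $\mathrm{NCP}(G^\nu+q+p^\nu)$ would be bounded, so they would tend to $0$ and eventually be supported in $J$. This is impossible, and so $G^\nu\notin\mathrm Q_b$ for large $\nu$. □

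## 5. Interior case

Near a solution in the open orthant, (NCP) is a system of equations. We show that a zero of index zero can be stable there too.

For $x,y\in\mathbb R^2$ and $0<\varepsilon<1/2$, define the quadratic map $F:\mathbb R^4\to\mathbb R^{2\times2}\cong\mathbb R^4$ by
$$F(x,y)=xy^\top+\varepsilon\big(h(x)+h(y)^\top\big),\qquad h(x)=\begin{pmatrix}2x_1x_2&x_2^2-x_1^2\\ x_1^2-x_2^2&2x_1x_2\end{pmatrix}.$$
The term $M(x,y)=xy^\top$ vanishes on two transversal planes. Its choice is suggested by the classical fact that their union is a rigid singularity. The matrix $h(x)$ is $\|x\|^2$ times a rotation. With $x^\perp=(-x_2,x_1)^\top$, and row vectors identified with complex numbers,
$$(x^\perp)^\top h(x)=(x_1+\mathrm ix_2)^3. \tag{5.1}$$

**Theorem 5.1.**

(a) *The origin is the only zero of $F$, and its local degree is zero.*

(b) *If $\varepsilon$ is small enough, every $C^2$ map $G$ with $\|D^2G-D^2F\|\le\varepsilon^2$ on $\mathbb R^4$ has a zero. In particular, $F+P$ is onto for every affine $P$.*

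*Proof.* (a): We have $F(y,x)=F(x,y)^\top$, so for a nontrivial zero we may assume that $x\ne0$. Multiplying $F(x,y)=0$ by $(x^\perp)^\top$ and using (5.1) gives $\|x\|=\|y\|$. Taking operator norms then gives $\|x\|^2\le2\varepsilon\|x\|^2$, which is false. Swapping $x$ and $y$ preserves the orientation of $\mathbb R^4$, while transposition reverses it. So the local degree equals its own negative.

(b): Suppose that there are counterexamples $G^\nu$ with $\varepsilon_\nu\to0$. The hypothesis is invariant under translations of the argument, under $G\mapsto\lambda^{-2}G(\lambda\,\cdot)$, and under $G(x,y)\mapsto G(y,x)^\top$.

Let $\pi$ be the orthogonal projection of the space of linear maps $\mathbb R^4\to\mathbb R^{2\times2}$ onto
$$V=\{DM(p):p\in\mathbb R^4\}=\{(x,y)\mapsto xb^\top+ay^\top:\ a,b\in\mathbb R^2\}.$$
The map $p\mapsto\pi DG^\nu(p)$ differs from the linear isomorphism $p\mapsto DM(p)$ by a map with Lipschitz constant $O(\varepsilon_\nu)$, so it has a zero. Translate that zero to the origin. Since $G^\nu(0)\neq0$, we can rescale so that $\|G^\nu(0)\|+\|DG^\nu(0)\|=1$. Put $E^\nu=G^\nu-M$, so that $\delta_\nu=\sup\|D^2E^\nu\|=O(\varepsilon_\nu)$. Up to subsequences,
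$$E^\nu\to E^\infty=A+L\ \text{ in }C^2_{\rm loc},\qquad \pi L=0,\qquad\|A\|+\|L\|=1,$$
where $A$ is constant and $L$ is linear.

Let $u\in\mathbb R^2$ be a unit vector, $t\ge10$ and $\|y\|\le t$. At the point $(tu,y)$,
$$\|E^\nu\|\le1+2t+2\delta_\nu t^2,\qquad\|DE^\nu\|\le1+2\delta_\nu t .$$
So for large $\nu$, and for $\nu=\infty$, the map $y\mapsto-t^{-1}E^\nu(tu,y)^\top u$ is a contraction of the disc $\|y\|\le t$ into its interior. Its fixed point $y^\nu(t,u)$ is of class $C^2$. Put
$$r^\nu(t,u)=(u^\perp)^\top E^\nu\big(tu,y^\nu(t,u)\big).$$
At $(tu,y^\nu)$ we have $u^\top G^\nu=0$ and $(u^\perp)^\top G^\nu=r^\nu$. Hence, for finite $\nu$, the function $r^\nu$ never vanishes, and the winding number of the loop $r^\nu(t,\cdot)$ does not depend on $t\ge10$.

For fixed $\nu$ and large $t$ we have $\|y^\nu\|/t=O(\varepsilon_\nu)$. By (5.1),
$$t^{-2}r^\nu(t,u)=\varepsilon_\nu(u_1+\mathrm iu_2)^3+O(\varepsilon_\nu^2)+O(t^{-1}).$$
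So the winding number is $3$ for large $\nu$. Consequently,
$$\text{each component of } r^\nu(t,\cdot) \text{ has at least six zeros, for every } t\ge10. \tag{5.2}$$

On the other hand, a nonzero homogeneous polynomial of degree one or two has at most four zeros on the unit circle, counted with multiplicity, and each has multiplicity at most two. By Rolle's theorem, every function close enough to it in $C^2$ has at most four zeros.

By the implicit function theorem, $r^\nu(t,\cdot)\to r^\infty(t,\cdot)$ in $C^2$ for each fixed $t$. The vector $y^\infty$ solves the linear system
$$y+t^{-1}L(0,y)^\top u=-L(u,0)^\top u-t^{-1}A^\top u,$$
so $y^\infty(t,\cdot)$ is bounded in $C^2$ uniformly in $t$. Therefore
$$t^{-1}r^\infty(t,u)\to(u^\perp)^\top L(u,0)\quad\text{in }C^2\text{ as }t\to+\infty .$$
The components of this limit are homogeneous quadratic polynomials. If one were nonzero, taking first $t$ and then $\nu$ large would contradict (5.2). So each column of $L(u,0)$ is parallel to $u$ for every $u$, which means that $L(x,0)=xb^\top$ for some $b$.

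The same argument applied to $G^\nu(y,x)^\top$ gives $L(0,y)=ay^\top$. Thus $L\in V$, and $\pi L=0$ yields $L=0$. But then $A\ne0$, and $r^\infty(t,u)=(u^\perp)^\top A$ has a nonzero linear component. This again contradicts (5.2). □

**Corollary 5.2.** *For every $n\ge4$ there is a polynomial map $\tilde F:\mathbb R^n\to\mathbb R^n$ with a single zero, of local degree zero, such that every map close enough to $\tilde F$ in $C^2$ on a given ball around that zero vanishes somewhere in the ball.*

*Proof.* Take $\tilde F(p,z)=(F(p),z)$ on $\mathbb R^4\times\mathbb R^{n-4}$, with $\varepsilon$ as in Theorem 5.1(b). For a nearby map, the implicit function theorem solves the last $n-4$ equations for $z$. This leaves a map $G$ that is $C^2$-close to $F$ on a fixed ball $\|p\|\le2r$. Let $\chi$ be a smooth cutoff supported in that ball and equal to $1$ for $\|p\|\le r$. By Theorem 5.1(b), $F+\chi(G-F)$ has a zero. Since $\|F\|$ is bounded away from zero for $\|p\|\ge r$, this zero lies where $\chi=1$. □

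In particular, no $C^2$ homotopy starting at $\tilde F$ is free of zeros in a fixed neighborhood of the origin for all small positive times. The question of Coffman and Lebl [1] therefore has a negative answer for maps $\mathbb R^n\to\mathbb R^n$ with $n\ge4$. Translating the zero to $\mathbf 1$ gives a complementarity problem with an interior solution of index zero that survives all $C^2$-small perturbations.

**Remark 5.3.** The dimension in Theorem 3.3 grows with $k$, and we do not know whether a single dimension works for all $k$. Corollary 5.2 leaves the dimensions $2$ and $3$ undecided.
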